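\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Condensation of complex roots]{CONDENSATION OF COMPLEX ROOTS ON CURVES AND ON THE REAL AXIS UNDER DIFFERENTIATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We differentiate $tn$ times, $0<t<1$, polynomials of large degree $n$ whose roots stay bounded and become distributed according to a bounded planar density. We prove that a positive proportion of the roots then condenses on a rectifiable curve, unless the initial distribution splits into a core of mass $t$ and a shell which obey Newton's two theorems on spherical shells. Hence condensation occurs at every time for the uniform law on any Jordan domain other than a disk, and a centrally symmetric density which never condenses is radial. Condensation can start at time zero even for smooth densities. For real polynomials, where we also allow a bounded initial density on the real axis, we compute for almost every $t$ the asymptotic number of roots which are exactly real. Their density solves Steinerberger's PDE with a source term, which counts the conjugate pairs landing on the axis. For real polynomials following the elliptic law with semi-axes $1\pm\tau$, there are $n\min(\frac{\tau t}{1-\tau},1-t)+o(n)$ real roots.
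\end{abstract}

\maketitle

\section{INTRODUCTION}

When a polynomial of large degree $n$ is differentiated $tn$ times, its roots move at the macroscopic scale. Galligo \cite{Gal} proposed a PDE for their planar density without assuming radial symmetry. He was guided by experiments on real random polynomials, in which the complex roots turn towards the real axis and fall on it. He expected his model to hold up to a positive explosion time, and he suggested describing the roots afterwards by a domain together with a curve, starting with the real line.

We address both questions. We show that curves must appear, except under a very rigid electrostatic condition, and that they can appear at once. We then determine how many roots fall on the real axis, where and when.

\subsection{Pairing}
Let $\mu$ be the limit distribution of the roots, and let
$$U(w)=\int\log|w-v|\,d\mu(v),\qquad S(w)=2\partial_wU=\int\frac{d\mu(v)}{w-v}.$$
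For independent roots, one differentiation moves a typical root $w$ by about $-1/(nS(w))$, see \cite{KS,OW}, and $o(n)$ differentiations do not change $\mu$ \cite{Zhu}. Hall, Ho, Jalowy and Kabluchko \cite{HHJK} predicted that the roots follow the lines
$$T_t(w)=w-\frac{t}{S(w)}$$
until they disappear at a zero of the field. Near infinity, the corresponding Burgers equation was established in \cite{MFR}.

\subsection{Real root sets}
Steinerberger \cite{St} derived a nonlocal PDE for the density when all the roots are real. The evolution is a fractional free convolution \cite{HK,AGP}. Here no root can enter or leave the axis, except for the one lost at each step.

\subsection{Radial root sets}
The radial PDE of O'Rourke and Steinerberger \cite{OS} was justified for independent coefficients \cite{FY,HK}, for structured polynomials \cite{GNV,HP}, and recently for independent roots by O'Rourke \cite{OR} and Jalowy \cite{Jal}. The roots disappear at the origin, and a bounded radial density evolves into a planar density at all times \cite[Theorem 1.5]{Jal}.

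\subsection{General root sets}
Throughout, $P_n$ is monic of degree $n$, its roots lie in a fixed disk, and their empirical measure tends to $\mu$. No randomness is needed. We assume one of the following.
\begin{itemize}
\item[(C)] $\mu=u\,dA$ with $u$ bounded, where $dA$ is the area measure.
\item[(R)] The $P_n$ are real, and $\mu=u\,dA+\rho_0\,dx$ with $u$ and $\rho_0$ bounded, where $dx$ is the length measure on $\R$.
\end{itemize}
For $z\in\C$ and $0<t<1$ put
\begin{equation}\label{V}
\phi_{z,t}(w)=U(w)-t\log|w-z|,\qquad V(z,t)=\sup_\Gamma\min_\Gamma\phi_{z,t},
\end{equation}
where $\Gamma$ runs over the paths from $z$ to $\infty$. If $k/n\to t$, the root counting measure of $P_n^{(k)}$, divided by $n$, tends to the measure $\mu_t=\frac1{2\pi}\Delta_zV$ of mass $1-t$ (Proposition \ref{limit}).

This formula is our starting tool, and we claim no priority for it. H\"agg and Shapiro \cite{HS} obtained it for powers of a fixed polynomial. Hall and Vu \cite{HV} proved its analogue for the heat flow when $S$ is Lipschitz; they also report a preprint of Chandler which treats differentiation by contour integrals. We include a proof which covers (C) and (R). Our subject is what the formula leaves open: whether $\mu_t$ has a density, and how many roots are real.

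We say that there is \emph{condensation at time $t$} if $\mu_t$ gives positive mass to a rectifiable curve. A \emph{Newton core} of mass $t$ and center $\zeta$ is a bounded simply connected domain $D\ni\zeta$ such that
\begin{equation}\label{newton}
\int_D\frac{d\mu(v)}{w-v}=\frac t{w-\zeta}\quad(w\notin D),\qquad
\int_{\C\setminus D}\frac{d\mu(v)}{w-v}=0\quad(w\in D).
\end{equation}
Thus the core acts outside like a point charge, and the shell exerts no force inside. In particular $\mu(D)=t$. Centered disks are Newton cores for radial laws.

\begin{theorem}\label{main}
Assume {\rm(C)} and let $0<t<1$. If $\mu$ has no Newton core of mass $t$, then there is condensation at time $t$.
\end{theorem}

\begin{corollary}\label{rigid}
Assume {\rm(C)}.
\begin{enumerate}
\item If $\mu$ is uniform on a Jordan domain which is not a disk, there is condensation at every $t\in(0,1)$.
\item If $\mu$ is invariant under $w\mapsto-w$ and is not radial, there is condensation at all times in some open interval.
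\item Suppose that $U$ has finitely many critical points, and that at each of them $U$ is twice differentiable, with a Hessian which is invertible and is not a multiple of the identity. Then there is condensation at all sufficiently small $t>0$.
\end{enumerate}
\end{corollary}

There are smooth densities satisfying (3), see Section 2. So if explosion means the loss of a planar density, the explosion time of \cite{Gal} can be zero for smooth data. This contrasts with the heat flow, which keeps a bounded density for a positive time when $S$ is Lipschitz \cite{Jal,HV}. The symmetry assumption in (2) cannot be removed.

\begin{proposition}\label{moving}
There are non radial probability densities on the unit disk, smooth and positive up to its boundary, for which $\mu_t$ is absolutely continuous for all $t\in(0,1)$.
\end{proposition}

We now turn to real polynomials. Let $\nu_k$ be the counting measure of the real roots of $P_n^{(k)}$, with multiplicities, and let $\chi_k$ be the indicator function of $\{x\in\R:P_n^{(k)}(x)P_n^{(k+1)}(x)<0\}$. Put
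$$L_k=\nu_{k+1}-\nu_k-\chi_k',\qquad \lambda_n=\frac1n\sum_{k<n}L_k\otimes\delta_{k/n}.$$
Inspection of the signs shows that $L_k$ is a nonnegative measure, whose mass is the number of non real roots lost at step $k$. Generically it has an atom of mass $2$ at each positive local minimum of $|P_n^{(k)}|$ on $\R$. These are the critical points of Fourier, so $\lambda_n$ records where and when the conjugate pairs land.

We shall see that for each $t$ the following quantities exist at almost every real $x$:
$$\rho(x,t)=\lim_{y\downarrow0}\frac{V(x+iy,t)-V(x,t)}{\pi y},\qquad H(x,t)=\partial_xV(x,t),$$
$$\theta(x,t)=\frac1\pi\arg(H+i\pi\rho)\in[0,1].$$

\begin{theorem}\label{real}
Assume {\rm(R)}. For all $t\in(0,1)$ outside a null set depending only on $\mu$, and for $k/n\to t$, we have the weak convergences
$$\tfrac1n\nu_k\to\rho(x,t)\,dx=\mu_t|_\R,\qquad \chi_k\to\theta(\cdot,t).$$
Moreover $\lambda_n$ converges vaguely on $\R\times(0,1)$ to a nonnegative measure $\lambda$, and in the sense of distributions
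\begin{equation}\label{source}
\partial_t\rho=\frac1\pi\,\partial_x\arg(H+i\pi\rho)+\lambda .
\end{equation}
\end{theorem}

For $\lambda=0$ and $\mu$ carried by $\R$, \eqref{source} is Steinerberger's PDE. In general $H$ is the field of all the roots, real or not.

\begin{corollary}\label{ellipse}
Assume {\rm(R)} with $\rho_0=0$.
\begin{enumerate}
\item Let $\mu$ be uniform on the centered ellipse with horizontal semi-axis $1+\tau$ and vertical semi-axis $1-\tau$, $0<\tau<1$. For every $t\in(0,1)$ and $k/n\to t$, the number of real roots of $P_n^{(k)}$ is
$$n\min\Big(\frac{\tau t}{1-\tau},\,1-t\Big)+o(n),$$
and they follow a semicircle law. So all but $o(n)$ roots are real exactly when $t\ge1-\tau$.
\item Suppose that $U$ attains its minimum at a single point, that it is $C^2$ near this point, and that $a=U_{xx}$ and $b=U_{yy}$ satisfy $0<a<b$ there. Then
$$\liminf_{t\to0}\frac1t\int\rho(x,t)\,dx\ge\frac{b-a}{2a}.$$
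\end{enumerate}
\end{corollary}

The proofs rest on three ideas.
\begin{enumerate}
\item For $t>0$ the field of $\mu_t$ is locally bounded away from zero, yet it has winding number $-1$ at infinity. So it is discontinuous somewhere.
\item If no curve is charged, the winding can be localised at one point. The lines $T_t(w)$ arriving at this point start from the boundary of a Newton core.
\item For a real polynomial, half of a Cauchy integral gives a decomposition of Hermite--Biehler type. Its phase counts the roots which are exactly real.
\end{enumerate}

Section 2 collects standard facts and examples, and Section 3 proves the limit formula. Section 4 treats condensation. Section 5 counts the real roots. Section 6 gives the equations of motion and solves them on the axis for the ellipse.

\section{Generalities and examples}

\subsection{Generalities}
We write $B(z,r)$ for an open disk and $\C^+$ for the open upper half-plane. We put $\Omega=\C$ in case (C) and $\Omega=\C^+$ in case (R). In both cases $U$ is continuous on $\C$, and $\frac1n\log|P_n|\to U$ in $L^1_{loc}$.

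\smallskip
{\bf Fact 1} \cite[Theorems 3.2.12 and 3.2.13]{Hor}. A sequence of subharmonic functions $v_n$ on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ to a subharmonic function $v$. Along such a subsequence the gradients converge in $L^1_{loc}$, the Laplacians converge vaguely, and
$$\limsup\max_K(v_n-\psi)\le\max_K(v-\psi)$$
for $K$ compact and $\psi$ continuous (Hartogs' lemma).

\smallskip
{\bf Fact 2.} By the Calder\'on--Zygmund theorem, $S\in W^{1,p}_{loc}(\Omega)$ for all finite $p$. So $U\in C^1(\Omega)$, and $T_t\in W^{1,p}_{loc}$ on $\Omega\cap\{S\ne0\}$. A continuous planar $W^{1,p}_{loc}$ map with $p>2$ is differentiable almost everywhere, maps null sets to null sets, and satisfies the area formula \cite{HeK}. Therefore, given $t$ and a null set $\mathcal N$, almost every $z$ has the following property: \emph{each $w\in\Omega$ with $T_t(w)=z$ lies outside $\mathcal N$, and $DT_t(w)$ exists and is invertible.}

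\smallskip
{\bf Fact 3} (Tolsa \cite{To}). Let $\sigma$ be a finite measure on $\C$ such that
$$\sup_{\eps>0}\Big|\int_{|v-z|>\eps}\frac{d\sigma(v)}{z-v}\Big|<\infty\quad\text{for $\sigma$-almost every }z.$$
Then $\sigma$ is the sum of point masses, of a measure absolutely continuous with respect to length on countably many rectifiable curves, and of a measure $\sigma_0$ such that $\sigma_0(B(z,r))=o(r)$ at $\sigma_0$-almost every $z$.

\subsection{Examples}
1. Independent roots with a common bounded, compactly supported density satisfy (C) almost surely. Independent conjugate pairs of this kind, together with a fixed proportion of independent real roots with a bounded, compactly supported density on $\R$, satisfy (R) almost surely.

2. Characteristic polynomials of real Gaussian elliptic matrices satisfy the hypothesis of Corollary \ref{ellipse}(1) almost surely \cite{NO}. Their expected number of real roots is only of order $\sqrt n$ \cite{FN}. For the elliptic law one has $|S|\le1$ and
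\begin{equation}\label{Sell}
w=\tau S+\overline S\ \text{ inside the ellipse},\qquad w=\tau S+1/S\ \text{ outside}.
\end{equation}

3. Convolve the elliptic law with a narrow radial bump function. The field is unchanged near $0$ and near $\infty$, and it changes uniformly little elsewhere. So its only zero is still $0$, where the Hessian of $U$ has eigenvalues $1/(1\pm\tau)$. This $C^\infty$ density satisfies the hypothesis of Corollary \ref{rigid}(3).

\section{Mountain passes}

We often omit $t$ from $\phi_{z,t}$ and $V(z,t)$. The function $\phi_z$ is continuous on the Riemann sphere, with the value $+\infty$ at $z$ and $\infty$, and it is subharmonic elsewhere.

Let $(z,t)$ stay in a compact subset of $\C\times(0,1)$. Then $V$ is bounded by some $C$, and there are $0<r_0<R_0$ such that
\begin{equation}\label{annulus}
\phi_{z,t}(w)>C\quad\text{unless}\quad r_0\le|w-z|\le R_0 .
\end{equation}
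So $\min(\phi_{z,t}(w),C)$ is locally Lipschitz in $(z,t)$, uniformly in $w$, and $V$ is locally Lipschitz.

The open set $\{\phi_z>V(z)\}$ has a component $I_z\ni z$ and a different component $O_z\ni\infty$. By the maximum principle it has no other.

\subsection{Existence of a pass}
A \emph{pass} for $z\in\Omega$ is a critical point $w\in\Omega$ of $\phi_z$ such that $\phi_z(w)=V(z)$. We have
$$2\partial_w\phi_z=S(w)-\frac t{w-z}=\frac{S(w)}{w-z}\,\big(T_t(w)-z\big).$$
So the critical points are the solutions of $T_t(w)=z$. At such a point, if $DT_t(w)$ exists, the Hessian determinant of $\phi_z$ is a negative multiple of $\det DT_t(w)$. The trace of the Hessian is nonnegative.

\begin{lemma}\label{pass}
Let $z\in\Omega$. If a compact set $\Sigma\subset\{\phi_z\le V(z)\}$ meets every path from $z$ to $\infty$, then it contains a pass for $z$.
\end{lemma}

\begin{proof}
In case (C) put $\Omega'=\C$. In case (R) put $\Omega'=\{\im w\ge\eps\}$ with $\eps$ small. We claim that the supremum in \eqref{V} may be restricted to paths in $\Omega'$.

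Indeed, in case (R), reflecting a point into $\C^+$ does not decrease $\phi_z$. Next, $\partial_y\phi_z(x+iy)>0$ for $|x-\re z|\le R_0$ and $0<y\le\eps$: the contribution of $\rho_0$ is nonnegative, that of $u$ is continuous and vanishes on $\R$, and that of the logarithm is bounded below by a positive constant. With \eqref{annulus}, this shows that $x+iy\mapsto x+i\max(|y|,\eps)$ does not decrease $\min(\phi_z,V(z))$. The claim follows.

Suppose that the compact set $M=\Sigma\cap\Omega'\cap\{\phi_z=V(z)\}$ contains no critical point. A partition of unity gives a smooth vector field $X$, compactly supported in $\Omega\setminus\{z\}$ and nonzero on $M$, with $X\cdot\nabla\phi_z<0$ wherever $X\ne0$. Let $\Psi$ be its flow at time one. Then $\Psi(\Sigma)$ still meets every path from $z$ to $\infty$, and $\phi_z<V(z)$ on the compact set $\Psi(\Sigma)\cap\Omega'$. This contradicts the claim.
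\end{proof}

\subsection{The limit potential}
Put $W=V+t\log t-t$ and $S_t=2\partial_zW$.

\begin{proposition}\label{limit}
Assume {\rm(C)} or {\rm(R)}.
\begin{enumerate}
\item If $k/n\to t\in(0,1)$, then $\frac1n\log|n^{-k}P_n^{(k)}|\to W(\cdot,t)$ in $L^1_{loc}$. So the normalised root measures tend to $\mu_t$, whose Cauchy transform is $S_t$.
\item For each $t$, almost every $z\in\Omega$ has a unique pass $\omega$. It satisfies $\det DT_t(\omega)>0$ and
\begin{equation}\label{sub}
S_t(z)=S(\omega)=\frac t{\omega-z}.
\end{equation}
\item Almost everywhere, $\partial_tW=\log|S_t|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $a_j=P_n^{(j)}/j!$. By Stirling's formula we must show that $\frac1n\log|a_k|\to V$. By the Gauss--Lucas theorem this sequence is precompact in $L^1_{loc}$. We pass to a subsequence with a subharmonic limit $v$.

\emph{Upper bounds.} Let $A_z(w)=\sum_{j<k}a_j(z)(w-z)^j$ and $\ell>V(z)$. The sets $I_z\cap\{\phi_z\ge\ell\}$ and $O_z\cap\{\phi_z\ge\ell\}$ are disjoint and compact. So some cycle in $\{\phi_z<\ell\}$ has index $1$ on the first and $0$ on the second. On this cycle, the integral
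$$\frac1{2\pi i}\oint\frac{P_n(s)\,ds}{(s-z)^k(s-w)}$$
equals $a_k(z)$ for $w=z$. It equals $(P_n-A_z)(w)/(w-z)^k$ if $w$ has index $1$, and $-A_z(w)/(w-z)^k$ if $w$ has index $0$. By Hartogs' lemma it is at most $e^{n\ell+o(n)}$ in modulus. Hence $v\le V$ almost everywhere.

Call a sequence of functions \emph{negligible at $w$} if it is $O(e^{n(U(w)-c)})$ on a neighborhood of $w$, for some $c>0$. Taking $\ell<\phi_z(w)$, we see that $P_n-A_z$ is negligible at each $w\in I_z\setminus\{z\}$, and that $A_z$ is negligible at each finite $w\in O_z$. On the other hand, $P_n$ is negligible nowhere.

\emph{Equality.} Suppose that $v(z_0)<V(z_0)$ for some $z_0\in\Omega$. Then $|a_k|\le e^{n(V(z_0)-c)}$ near $z_0$ for large $n$, with $c>0$. We have
$$\partial_zA_z(w)=k\,a_k(z)(w-z)^{k-1}.$$
Let $\mathcal D\subset\Omega$ be a small enough disk around $z_0$, and let $z,z'\in\mathcal D$. A finite point $w\in O_{z'}$ satisfies $|w-z'|\ge r_0$ and $U(w)>V(z')+t\log|w-z'|$. Integrating from $z'$ to $z$ shows that $A_z-A_{z'}$ is negligible at $w$. Since
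$$P_n=(P_n-A_z)+(A_z-A_{z'})+A_{z'},$$
we conclude that $I_z\cap O_{z'}=\emptyset$.

Thus the open sets $\bigcup_{z\in\mathcal D}I_z$ and $\bigcup_{z\in\mathcal D}O_z$ are disjoint. The complement $\Sigma$ of their union satisfies the hypothesis of Lemma \ref{pass} for every $z\in\mathcal D$, so it contains a pass $w$ for $z$. By Fact 2 we can choose $z$ such that $w$ is a density point of $\Sigma$ and the Hessian of $\phi_z$ at $w$ is invertible. This Hessian has a positive eigenvalue. So $\phi_z>V(z)$ in a small open sector with vertex $w$. The sector misses $\Sigma$, which is impossible at a density point.

Hence $v=V$ almost everywhere in $\Omega$, and in $\C$ by symmetry in case (R).

(2) Passes exist by Lemma \ref{pass} with $\Sigma=\{\phi_z\le V(z)\}$. Let $E_t$ be the set of $w\in\Omega\cap\{S\neq0\}$ such that
\begin{equation}\label{E}
V(T_t(w),t)=\phi_{T_t(w),t}(w).
\end{equation}
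For almost every $z$, $V(\cdot,t)$ is differentiable at $z$, and every pass $w$ for $z$ is a density point of $E_t$ with $DT_t(w)$ invertible. We may then differentiate \eqref{E} at $w$. As $w$ is critical, we get $(d_zV-d_z\phi)\circ DT_t(w)=0$. This gives \eqref{sub}, hence uniqueness.

If $\det DT_t(\omega)<0$, then $\omega$ is a strict local minimum of $\phi_z$, hence an isolated point of $\Sigma$. A path can be diverted around such a point. So Lemma \ref{pass} applies to $\Sigma\setminus\{\omega\}$ and gives a second pass, a contradiction.

(3) For each $w$, the set $\{s:w\in E_s\}$ has at most countably many isolated points. By Fubini's theorem and Fact 2, for almost every $(z,t)$ the time $t$ is not isolated in $\{s:\omega\in E_s\}$, and $V$ is differentiable at $(z,t)$. Differentiate \eqref{E} in time, with $w=\omega$ fixed, and use (2). We obtain $\partial_tV=-\log|\omega-z|$, which is the claim.
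\end{proof}

By \eqref{annulus} and \eqref{sub}, $|S_t(z)|$ is essentially bounded above and away from zero, locally uniformly in $(z,t)$. Testing $\bar\partial S_t=\pi\mu_t$ against a cutoff function gives $\mu_t(B(z,r))\le C_tr$.

\section{Electrostatic obstruction}

In this section we assume (C). Then $S$ is continuous on $\C$, and $wS(w)\to1$ at infinity. Fix $t$ and consider the compact sets
$$Z_\zeta=\{w:(w-\zeta)S(w)=t\},\qquad K_\zeta=\{t/(w-\zeta):w\in Z_\zeta\}.$$
They depend upper semicontinuously on $\zeta$, and $S_t(z)\in K_z$ almost everywhere by \eqref{sub}.

\subsection{Newton cores}
By continuity, the boundary of a Newton core of mass $t$ and center $\zeta$ lies in $Z_\zeta$. We need the converse.

\begin{lemma}\label{core}
If $Z_\zeta$ separates $\zeta$ from $\infty$, then $\mu$ has a Newton core of mass $t$ and center $\zeta$.
\end{lemma}

\begin{proof}
Fill the holes of the component of $\zeta$ in $\C\setminus Z_\zeta$. We get a bounded simply connected domain $D$ with $\partial D\subset Z_\zeta$. Away from $\zeta$, the function $h=S-t/(w-\zeta)$ is a continuous Sobolev function, and it vanishes on $\partial D$. So the derivatives of $h1_D$ have no boundary term:
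$$\bar\partial(h1_D)=\pi(\mu|_D-t\delta_\zeta).$$
Since $h1_D$ has compact support, it is the Cauchy transform of $\mu|_D-t\delta_\zeta$. This identity, read outside and inside $D$, is \eqref{newton}.
\end{proof}

\subsection{Localising the winding number}
Let $g_\eps(z)$ be the mean of $S_t$ over $B(z,\eps)$. It is a continuous function. Defining a degree through such means is an idea of the degree theory for maps of vanishing mean oscillation \cite{BN}.

\begin{lemma}\label{wind}
Suppose that there is no condensation at time $t$. Let $Q$ be a compact set containing no center of a Newton core of mass $t$. Then there are $0<\eps<\delta<1$ and a set $\mathcal B\subset\R$ of measure less than $\delta/10$ with the following property. If $x_1,x_2,y_1,y_2\notin\mathcal B$ and $[x_1,x_2]\times[y_1,y_2]\subset B(\zeta,\delta)$ for some $\zeta\in Q$, then $g_\eps$ has no zero on the boundary of this rectangle, and its winding number along the boundary is $0$.
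\end{lemma}

\begin{proof}
By Lemma \ref{core}, for each $\zeta\in Q$ some path from $0$ to $\infty$ avoids $K_\zeta$. By semicontinuity and compactness there is $\delta\in(0,1)$ such that, for each $\zeta\in Q$, some path $\Gamma_\zeta$ from $0$ to $\infty$ stays at distance more than $\delta$ from all the $K_z$ with $|z-\zeta|<2\delta$.

Let $\eps<\delta$, and let $\operatorname{osc}(z)$ be the mean of $|S_t-g_\eps(z)|$ over $B(z,\eps)$. If $|z-\zeta|<\delta$ and $\operatorname{osc}(z)<\delta$, then $g_\eps(z)\notin\Gamma_\zeta$. A loop avoiding $\Gamma_\zeta$ does not wind around $0$. So it suffices to obtain $\operatorname{osc}(z)<\delta$ whenever $\re z\notin\mathcal B$ or $\im z\notin\mathcal B$.

Estimating the Cauchy kernel separately for $|z-v|\le2\eps$ and $|z-v|>2\eps$ gives, with an absolute constant $C_0$,
\begin{equation}\label{osc}
\operatorname{osc}(z)\le C_0\int\frac{\eps\,d\mu_t(v)}{(\eps+|z-v|)^2}.
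\end{equation}
The Cauchy integral of $\mu_t$ truncated at any radius $r$ differs from $g_r(z)$ by at most $\mu_t(\overline B(z,r))/r$. It is therefore uniformly bounded, and Fact 3 applies. As $\mu_t$ has no atom and charges no rectifiable curve, we get $\mu_t(B(z,r))=o(r)$ at $\mu_t$-almost every $z$.

Given $\eta>0$, Egorov's theorem now gives $r_1>0$ and a decomposition $\mu_t=\sigma_1+\sigma_2$ such that $\sigma_2(\C)<\eta$, and $\sigma_1(B(z,r))\le\eta r$ for all $z$ and all $r\le r_1$. The contribution of $\sigma_1$ to the integral in \eqref{osc} is
$$\int_0^\infty\frac{2\eps\,\sigma_1(B(z,r))}{(\eps+r)^3}\,dr\le\eta+\frac\eps{r_1^2}.$$
The contribution of $\sigma_2$ is at most $m_1(\re z)$, where
$$m_1(x)=\int\frac{\eps\,d\sigma_2(v)}{(\eps+|x-\re v|)^2},\qquad\int_\R m_1\le2\eta .$$
It is also at most $m_2(\im z)$, with $m_2$ defined in the same way. Let $\mathcal B$ be the set where $\max(m_1,m_2)\ge\delta/(2C_0)$. Its measure is at most $8C_0\eta/\delta$. It remains to choose $\eta$ small, and then $\eps$ small.
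\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that there is neither condensation at time $t$ nor a Newton core of mass $t$. Apply Lemma \ref{wind} to $Q=[-R-1,R+1]^2$ with $R$ large. In each interval $[j\delta/4,(j+1)\delta/4)$ choose a number outside $\mathcal B$. These numbers define a grid with cells of diameter less than $\delta$.

Take a rectangle made of cells, which contains $[-R,R]^2$ and is contained in $Q$. The winding number of $g_\eps$ along its boundary is the sum of the winding numbers of the cells, hence is $0$. But on this boundary $g_\eps(z)=S_t(z)=(1-t)/z+O(|z|^{-2})$, so the winding number is $-1$.
\end{proof}

\subsection{Proof of Corollary \ref{rigid}}
(1) Let $\mu$ be uniform on a Jordan domain $G$ of area $\pi R^2$, and let $D$ be a Newton core of mass $t\in(0,1)$ and center $\zeta$. We show that $G$ is a disk.

The function $h(w)=(w-\zeta)S(w)$ is holomorphic in the exterior of $G$, with $h(\infty)=1$. If $D$ met this exterior, $\partial D$ would disconnect it. Then $h$ would equal $t$ on a non discrete set, hence in the whole exterior, which is impossible. So $D\subset G$.

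The function $h-|w-\zeta|^2/R^2$ is holomorphic in $G$, real on $\partial D$ and zero at $\zeta$. So it vanishes in $D$, hence in $G$. Consequently $h$ is real on $\partial G$, and therefore equal to $1$ in the exterior. Thus $|w-\zeta|=R$ on $\partial G$.

\smallskip
(2) Let $\mu$ be centrally symmetric, with no condensation at time $t$. Then $S_t$ and $g_\eps$ are odd. A continuous odd function without zeros on the boundary of a centered square has an odd winding number along it. By Lemma \ref{wind} with $Q=\{0\}$, there is a Newton core $D_t$ of mass $t$ and center $0$.

Suppose that this happens for a dense set of times. We have $wS(w)=t$ on $\partial D_t$, so these boundaries are disjoint. They are connected and surround $0$, so the $D_t$ are nested. They increase with $t$ since $\mu(D_t)=t$.

Let $G=\{w:\im(wS(w))\ne0\}$. A disk $B\subset G$ meets no $\partial D_t$, so it lies either inside or outside each $D_t$. Hence $B\subset D_t\setminus D_s$ with $t-s$ arbitrarily small, where we put $D_0=\emptyset$ and $D_1=\C$. This gives $\mu(G)=0$. Then $\im(wS)$ is harmonic in $G$, and it vanishes on $\partial G$ and at infinity. So $G$ is empty. As $-\im(wS)$ is the angular derivative of $U$, the measure $\mu$ is radial.

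\smallskip
(3) Suppose that there are Newton cores $D_j$ of masses $t_j\to0$ and centers $\zeta_j$. By \eqref{newton}, $\zeta_j$ is the barycenter of $\mu|_{D_j}$. So the $\zeta_j$ are bounded, and so are the $\partial D_j$. Along a subsequence $\zeta_j\to\zeta$, and the connected sets $\partial D_j$ have a connected Hausdorff limit on which $(w-\zeta)S(w)=0$. This limit is a single point, say $0$, and $D_j$ shrinks to it.

The field $S$ vanishes somewhere in $D_j$. Otherwise the function equal to $S$ in $D_j$ and to $t_j/(w-\zeta_j)$ outside would be continuous and without zeros in $\C$, with winding number $-1$ at infinity. Since $S$ has finitely many zeros, $S(0)=0$ and $0\in D_j$ for large $j$. By hypothesis
$$S(w)=\alpha\bar w+\beta w+o(|w|),\qquad\alpha\in\R,\quad\beta\ne0,\quad|\beta|\ne|\alpha|.$$
Let $r_j=\max_{\partial D_j}|w|$. Along a subsequence $\zeta_j/r_j\to\zeta_*$ and $\partial D_j/r_j\to K$, where $K$ is a continuum of diameter at least $1$. On $K$,
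$$(\alpha\bar w+\beta w)(w-\zeta_*)=\kappa:=\lim t_j/r_j^2 .$$
We have $\kappa>0$, since otherwise $K\subset\{0,\zeta_*\}$. So $\zeta_*\notin K$, and $K$ separates $\zeta_*$ from $\infty$ because $\partial D_j$ separates $\zeta_j$ from $\infty$. The imaginary part of the left-hand side is a harmonic polynomial with leading term $\im(\beta w^2)$. It vanishes on the boundary of a bounded open set, hence identically. This contradicts $\beta\ne0$. Theorem \ref{main} now applies for all small $t$. \qed

\subsection{Cores with a moving center: proof of Proposition \ref{moving}}
Let $\psi\ne0$ be smooth with compact support in $(0,1)$. Put $\zeta_s=\eps\psi(s)$ and
$$U(w)=\max_{0\le s\le1}\Big(s\log|w-\zeta_s|+\tfrac12(s-s\log s-1)\Big).$$
For $\eps=0$ the maximum is attained at $s=\min(|w|^2,1)$, and $U$ is the potential of the uniform law on the unit disk. For small $\eps$ nothing changes outside a compact annulus in $\{0<|w|<1\}$. Near this annulus the expression is strictly concave in $s$, and its maximiser $s=s(w)$ is smooth in $(w,\eps)$.

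So $U$ is the potential of a smooth probability density $\frac1\pi+O(\eps)$ on the disk. It is not radial for small $\eps\neq0$, because $\partial_\eps U=-|w|^2\re(\psi(|w|^2)/w)$ at $\eps=0$. With $s=s(w)$ we have
$$S(w)=\frac s{w-\zeta_s},\qquad T_t(w)=\zeta_s+\frac{s-t}{S(w)}.$$
For $0<|w|<1$, the tangent to the level curve of $s$ is an eigenvector of $D(1/S)$, with eigenvalue $1/s$. The other eigenvalue is therefore real. It is negative, being close to its value $-1/|w|^2$ at $\eps=0$. So $\det DT_t$ has the sign of $s-t$. For $|w|\ge1$ we have $s=1$ and $T_t(w)=(1-t)w$. By Proposition \ref{limit}(2), the pass of almost every $z$ lies in $G_t=\{w:s(w)>t\}$.

On $G_t$ the map $T_t$ is locally bi-Lipschitz; near the unit circle it coincides with the radial map. It omits $\zeta_t$, since $|S|\le2$ and $|\zeta_s-\zeta_t|\le C\eps(s-t)$. It tends to $\zeta_t$ at $\partial G_t$ and to $\infty$ at $\infty$. So it is a covering of $\C\setminus\{\zeta_t\}$, with one sheet as one sees near infinity. Hence $S_t=S\circ(T_t|_{G_t})^{-1}$ is locally Lipschitz off $\zeta_t$. As $\mu_t$ has no atom, it is absolutely continuous. \qed

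\section{Counting the real roots}

In this section we assume (R), and we write $\zeta=\xi+i\eta$ for a local variable. Weak convergence only shows that $\mu_t|_\R$ bounds the real roots from above. We must prove that the roots close to the axis are actually on it.

\subsection{The potential near the axis}

\begin{lemma}\label{blow}
For each $t$ we have $\mu_t|_\R=\rho(x,t)\,dx$. For each $t$ and almost every $x$, the number $\gamma=H-i\pi\rho$ is nonzero, and $S_t(x+r\zeta)\to\gamma$ in $L^1_{loc}(\C^+)$ as $r\to0$. For almost every $(x,t)$,
\begin{equation}\label{regular}
W(x+\zeta,t+s)=W(x,t)+H\xi+\pi\rho|\eta|+s\log|\gamma|+o(|\zeta|+|s|).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. Since $\mu_t(B(z,r))\le C_tr$, the measure $\mu_t|_\R$ has a bounded density $\tilde\rho$. Almost every $x$ is a Lebesgue point of $\tilde\rho$ at which $H$ exists. By the density theorem for a measure which does not charge $\R$, we may also assume that $\mu_t(B(x,r)\setminus\R)=o(r)$.

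At such a point, any limit of $(W(x+r\zeta,t)-W(x,t))/r$ is Lipschitz on $\C$, is even in $\eta$, and has the same Laplacian as $\pi\tilde\rho(x)|\eta|$. By Liouville's theorem it equals $H\xi+\pi\tilde\rho(x)|\eta|$. So $\rho=\tilde\rho$, and the gradients converge by Fact 1. As $|S_t|$ is locally bounded away from zero, $\gamma\ne0$.

By the theorems of Egorov and Lusin, almost every $(x,t)$ is a density point of a compact set on which $\rho$ is continuous and the limit defining $\rho$ is uniform. We may also assume that $W|_{\R\times(0,1)}$ is differentiable at $(x,t)$. The point $(x+\xi,t+s)$ is within $o(|\xi|+|s|)$ of this compact set, and $W$ is locally Lipschitz. This gives \eqref{regular} with some constant $c$ in place of $\log|\gamma|$.

Finally, rescale the equation $\partial_tW=\log|S_t|$ around $(x,t)$. For $\eta>0$, the left-hand side tends to $c$ in the sense of distributions. The right-hand side tends to $\log|\gamma|$, by Fact 1 and dominated convergence.
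\end{proof}

\subsection{Half of a Cauchy integral}

\begin{lemma}\label{local}
Suppose that \eqref{regular} holds at $(x,t)$. Let $k/n\to t$ and $J_r=[x-r,x+r]$. Then
$$\lim_{r\to0}\limsup_{n\to\infty}\Big(\Big|\frac{\nu_k(J_r)}{2rn}-\rho(x,t)\Big|+\Big|\frac1{2r}\int_{J_r}\chi_k-\theta(x,t)\Big|\Big)=0 .$$
\end{lemma}

\begin{proof}
Write $\beta=\pi\rho(x,t)$. Fix $M>0$ such that $M(1-|H|/|\gamma|)\ge6\beta$. Put $N=rn$, $m=\lfloor MN\rfloor$, and
$$h(\zeta)=e^{-nW(x,t)}\,n^{m-k}P_n^{(k-m)}(x+r\zeta),\qquad f=N^{-m}h^{(m)} .$$
Thus $f$ is a positive multiple of $P_n^{(k)}(x+r\zeta)$.

If the lemma fails, it fails along a sequence $r\to0$ in which $n$ can be taken as large as we wish in terms of $r$. By Proposition \ref{limit}(1) and \eqref{regular}, we may then assume that $N\to\infty$ and that, in $L^1_{loc}(\C)$,
\begin{equation}\label{fh}
\tfrac1N\log|f|\to H\xi+\beta|\eta|,\qquad\tfrac1N\log|h|\to H\xi+\beta|\eta|-M\log|\gamma| .
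\end{equation}
In particular the root counting measure of $f$, divided by $N$, tends to $\frac\beta\pi d\xi$ on $\R$.

\smallskip
\emph{Step 1: all but $o(N)$ roots of $f$ in $|\zeta|\le2$ are real.} This is clear if $\beta=0$, so let $\beta>0$. Put $R=M/|\gamma|$ and
$$F(\zeta)=\frac{m!}{2\pi(NR)^m}\int_0^\pi h(\zeta+Re^{i\varphi})\,e^{-im\varphi}\,d\varphi .$$
Since $h$ is real, Cauchy's formula reads
\begin{equation}\label{HB}
f(\zeta)=F(\zeta)+\overline{F(\bar\zeta)} .
\end{equation}
By \eqref{fh}, Hartogs' lemma and Stirling's formula, uniformly for $|\zeta|\le3$,
$$\tfrac1N\log|F(\zeta)|\le-M+\max_{0\le\varphi\le\pi}\big(H\xi+HR\cos\varphi+\beta|\eta+R\sin\varphi|\big)+o(1).$$
The angles with $\eta+R\sin\varphi\ge0$ contribute at most $H\xi+\beta\eta$, since $R|\gamma|=M$. The other angles contribute at most $H\xi-\beta\eta-M(1-|H|/|\gamma|)$, which is no larger by the choice of $M$. Thus
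$$\tfrac1N\log|F(\zeta)|\le H\xi+\beta\eta+o(1)=\re(\gamma\zeta)+o(1)$$
on both sides of the real axis.

For $\eta>0$, the second term of \eqref{HB} is then exponentially smaller than the size of $f$ given by \eqref{fh}. So any subsequential limit of $\frac1N\log|F|$ equals $\re(\gamma\zeta)$ in the upper half of the disk $|\zeta|<3$. By the maximum principle it equals $\re(\gamma\zeta)$ in the whole disk.

Consequently $F=QG$, where $Q$ is a monic polynomial of degree $o(N)$ which collects the roots of $F$ in $|\zeta|\le5/2$. The harmonic functions $\frac1N\log|G|$ tend to $\re(\gamma\zeta)$ inside this disk. So $G'/(NG)\to\gamma$ uniformly on $[-2,2]$, and $\arg G$ changes by $-4\beta N+o(N)$ along this segment.

Each non real root of $Q$ changes the argument by less than $\pi$, and the real roots of $Q$ give a real factor. Therefore $f=2\re F$ has at least $4\beta N/\pi-o(N)$ roots in $[-2,2]$. It has $4\beta N/\pi+o(N)$ roots in $|\zeta|\le2$. This proves Step 1, and shows that $\nu_k(J_r)/(2N)\to\rho(x,t)$.

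\smallskip
\emph{Step 2: the signs.} We show that $f'/(Nf)$ has a Cauchy distribution in the limit. This phenomenon goes back to Boole; see \cite{AW} for Herglotz functions. Write
$$\frac{f'}{Nf}=p_1+p_2+p_3 ,$$
where $p_1$ comes from the real roots in $|\zeta|\le2$, $p_2$ from the non real roots in this disk, and $p_3$ from the remaining roots. All three are real on $\R$.

On $\R$, $p_2$ is the Hilbert transform of a sum of Poisson kernels with total $L^1$ norm $o(1)$. By Kolmogorov's weak type inequality, $p_2\to0$ in measure. By Step 1 and \eqref{fh}, $p_1$ converges in $\C^+$, and $p_3$ converges locally uniformly in $|\zeta|<2$. The two limits add up to $\gamma$ in the upper half-disk.

Let $\kappa>0$. The functions $e^{-i\kappa p_1}$ are holomorphic and bounded by $1$ in $\C^+$, and they converge there. So their boundary values converge weak-$*$ to those of the limit. It follows that
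$$\frac12\int_{-1}^1\exp\Big(-i\kappa\frac{f'}{Nf}\Big)d\xi\to e^{-i\kappa\gamma}=e^{-i\kappa H-\kappa\beta}.$$
So the distribution of $f'/(Nf)$ on $[-1,1]$ tends to the Cauchy law with center $H$ and width $\beta$. If $\beta=0$, this is the point mass at $H\ne0$. In both cases the law has no atom at $0$, and it gives mass $\frac1\pi\arg(H+i\beta)=\theta(x,t)$ to the negative half-line. Hence the mean of $\chi_k$ over $J_r$ tends to $\theta(x,t)$.
\end{proof}

\section{Equations of motion}

\subsection{In the domain}
Taking the Laplacian in Proposition \ref{limit}(3) gives, in the sense of distributions on $\C\times(0,1)$,
$$\partial_t\mu_t=\frac1{2\pi}\Delta\log|S_t| .$$
On an open set where $S_t(z)$ is smooth, $\mu_t$ has the density $u=\frac1\pi\bar\partial S_t$, and the equation becomes
$$\partial_tu=\nabla\cdot\Big(\frac u{S_t}\Big).$$
This is the limit of the PDE of \cite{Gal} when its lattice spacing, of order $n^{-1/2}$, tends to zero.

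\subsection{On the real axis: proof of Theorem \ref{real}}
Fix $t$ such that \eqref{regular} holds for almost every $x$. This excludes a null set of times, which depends only on $\mu$. Any weak limit of $\nu_k/n$ is dominated by $\mu_t|_\R$, so it has a density. By Lemma \ref{local} and Lebesgue's differentiation theorem, this density is $\rho(\cdot,t)$. In the same way, any weak-$*$ limit of $\chi_k$ is $\theta(\cdot,t)$.

Let $\varphi\in C_c^\infty(\R\times(0,1))$. Summation by parts gives
$$\int\varphi\,d\lambda_n=\frac1n\sum_k\Big(-\int\partial_t\varphi(x,\tfrac kn)\,\frac{d\nu_k(x)}n+\int\partial_x\varphi(x,\tfrac kn)\,\chi_k(x)\,dx\Big)+O(\tfrac1n).$$
By dominated convergence this tends to $\iint(-\rho\,\partial_t\varphi+\theta\,\partial_x\varphi)\,dx\,dt$. The measures $\lambda_n$ are nonnegative, of mass at most $1$. So they converge vaguely, and their limit is $\lambda=\partial_t\rho-\partial_x\theta$. \qed

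\subsection{The ellipse: proof of Corollary \ref{ellipse}(1)}
Put
$$q=\min\Big(\frac t{1-\tau},\frac{1-t}\tau\Big).$$
One of these two numbers is at most $1$, and the other is at least $1$.

For almost every $z\in\C^+$ the pass lies in $\C^+$. By \eqref{Sell} and \eqref{sub}, the number $g=S_t(z)$ satisfies $|g|\le1$, $\im g<0$, and
$$z=\tau g+\frac{\kappa-t}g,\qquad\kappa\in\{|g|^2,1\}.$$
The condition $\im z>0$ gives $\kappa-t>\tau|g|^2$. By Lemma \ref{blow}, for almost every real $x$ we obtain
$$x=\tau\gamma+\frac{\kappa-t}\gamma,\qquad\kappa\in\{|\gamma|^2,1\},\qquad|\gamma|\le1,\qquad\kappa-t\ge\tau|\gamma|^2 .$$
For both values of $\kappa$ we have $\kappa-t\ge\tau q$.

If $\gamma$ is real, then $x$ has the sign of $\gamma$, and $|x|\ge2\sqrt{\tau(\kappa-t)}\ge2\tau\sqrt q$. If $\gamma$ is not real, then $\kappa-t=\tau|\gamma|^2$. In this case $|\gamma|^2=q$ and $x=2\tau\re\gamma$, so $|x|<2\tau\sqrt q$. Therefore
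$$\rho=\frac{\sqrt{4\tau^2q-x^2}}{2\pi\tau},\qquad\theta=\frac1\pi\arccos\frac x{2\tau\sqrt q}\qquad\text{for }|x|<2\tau\sqrt q .$$
Outside this interval $\rho=0$, while $\theta=1$ on the left and $\theta=0$ on the right. The mass of $\rho$ is $\tau q$.

Theorem \ref{real} gives the count for almost every $t$. By Rolle's theorem $\nu_k(\R)+k$ is nondecreasing in $k$, and $q$ is continuous in $t$. So the count holds for every $t$. A limit of $\nu_k/n$ is dominated by $\rho\,dx$ and has the same mass, so it equals $\rho\,dx$. \qed

\smallskip
{\bf Remark.} Substituting in \eqref{source}, we find that the pairs land at a constant rate until time $1-\tau$, according to an arcsine law:
$$d\lambda=\frac{dx\,dt}{\pi(1-\tau)\sqrt{4\tau^2q-x^2}},\qquad|x|<2\tau\sqrt q,\quad t<1-\tau .$$
So the plane loses roots at the rate $1/(1-\tau)$, while differentiation removes them at the rate $1$. The surplus accumulates on the axis.

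\subsection{Near a minimum: proof of Corollary \ref{ellipse}(2)}
By symmetry the minimum point is real, and we place it at $0$. Put $c=1/a-1/b$. Let $t\to0$, and consider $z\in\C^+$ with $|z|\le2c\sqrt{bt}$. The errors below are uniform in $z$.

The pass satisfies $(\omega-z)S(\omega)=t$, so it stays bounded. The circle $|w-z|=\sqrt t$ gives $V(z,t)\le U(0)+o(1)$. So $U(\omega)\le U(0)+o(1)$, and $\omega\to0$. Since $U_y=0$ on $\R$, we have
$$U_x(\omega)=a\re\omega+o(|\omega|),\qquad U_y(\omega)=(b+o(1))\im\omega .$$
It follows that
\begin{equation}\label{imT}
\im T_t(\omega)=\im\omega\,\Big(1-\frac{(b+o(1))t}{|S(\omega)|^2}\Big).
\end{equation}
As $\im z$ and $\im\omega$ are positive, $|S(\omega)|^2\ge(b+o(1))t$.

By Lemma \ref{blow} and the continuity of $S$, for almost every real $x$ with $|x|<c\sqrt{bt}$ we get $x=T_t(\omega)$ and $\gamma=S(\omega)$, where $\omega\to0$ and $|\gamma|^2\ge(b+o(1))t$. If $\omega$ is real, then $x=(1/a+o(1))\gamma-t/\gamma$, so $|x|\ge(c+o(1))\sqrt{bt}$. Otherwise \eqref{imT} gives $|\gamma|^2=(b+o(1))t$, and then $x=c\re\gamma+o(\sqrt t)$. Hence, for any fixed $\delta>0$,
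$$\pi\rho(x,t)=\sqrt{bt-x^2/c^2}+o(\sqrt t)\qquad\text{for almost every }|x|\le(1-\delta)c\sqrt{bt}.$$
Integrating and letting $\delta\to0$ gives the constant $bc/2=(b-a)/(2a)$. \qed

\section{Conclusion}

Starting from a bounded planar density, the roots can keep a planar density at time $t$ only if the initial law has a Newton core of mass $t$. Radial laws have such cores of every mass, which is why curves are absent from the radial theory. In general the description by a domain and a curve, suggested in \cite{Gal}, can be needed from the start. For real polynomials satisfying (R), we obtained the equation on the real axis, identified its source with the landing of conjugate pairs, and showed that its solution counts roots which are exactly real.

\subsection{Discussion and open questions}

- We do not prove a converse of Theorem \ref{main}. Does the existence of Newton cores of all masses exclude condensation? Proposition \ref{moving} shows that a classification must allow their center to move.

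- Theorem \ref{main} gives no lower bound for the condensed mass, and does not show that the whole singular part of $\mu_t$ lies on curves.

- Theorem \ref{real} excludes a null set of times, which is empty for the root count in the ellipse. We do not know whether exceptional times exist under (R).

- Our counts have an error $o(n)$. The fluctuations of the number of real roots, and the first step at which every root is real, are not determined here.

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, Probab. Theory Related Fields 163 (2015).

\bibitem{AGP} O. Arizmendi, J. Garza-Vargas and D. Perales, Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions, Trans. Amer. Math. Soc. 376 (2023).

\bibitem{BN} H. Brezis and L. Nirenberg, Degree theory and BMO, I, Selecta Math. 1 (1995).

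\bibitem{FY} R. Feng and D. Yao, Zeros of repeated derivatives of random polynomials, Anal. PDE 12 (2019).

\bibitem{FN} P. J. Forrester and T. Nagao, Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble, J. Phys. A 41 (2008).

\bibitem{Gal} A. Galligo, Modeling complex root motion of real random polynomials under differentiation, arXiv:2205.08747.

\bibitem{GNV} A. Galligo, J. Najnudel and T. Vu, Dynamics of rotationally invariant polynomial root sets under iterated differentiations, arXiv:2506.06263.

\bibitem{HS} C. H\"agg and B. Shapiro, The full shadow of a polynomial I. The limiting core and the transient set, arXiv:2610.09602.

\bibitem{HHJK} B. C. Hall, C.-W. Ho, J. Jalowy and Z. Kabluchko, Roots of polynomials under repeated differentiation and repeated applications of fractional differential operators, arXiv:2312.14883.

\bibitem{HP} B. C. Hall and D. Perales, Repeated differentiation of deterministic polynomials with asymptotically radial root distributions, arXiv:2607.16954.

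\bibitem{HV} B. C. Hall and T. Vu, Heat flow on polynomials: a proof of the heat flow conjecture and universality, arXiv:2612.39626.

\bibitem{HeK} S. Hencl and P. Koskela, Lectures on Mappings of Finite Distortion, Lecture Notes in Math. 2096, Springer, 2014.

\bibitem{Hor} L. H\"ormander, Notions of Convexity, Birkh\"auser, 1994.

\bibitem{HK} J. Hoskins and Z. Kabluchko, Dynamics of zeroes under repeated differentiation, arXiv:2010.14320.

\bibitem{Jal} J. Jalowy, Heat flow and repeated differentiation of polynomials with i.i.d. roots, arXiv:2609.24867.

\bibitem{KS} Z. Kabluchko and H. Seidel, Distances between zeroes and critical points for random polynomials with i.i.d. zeroes, Electron. J. Probab. 24 (2019).

\bibitem{MFR} A. Mart\'inez-Finkelshtein and E. A. Rakhmanov, Flow of the zeros of polynomials under iterated differentiation, arXiv:2408.13851.

\bibitem{NO} H. H. Nguyen and S. O'Rourke, The elliptic law, Int. Math. Res. Not. (2015).

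\bibitem{OR} S. O'Rourke, Repeated differentiation of random polynomials with i.i.d. rotationally invariant roots, arXiv:2609.23909.

\bibitem{OS} S. O'Rourke and S. Steinerberger, A nonlocal transport equation modeling complex roots of polynomials under differentiation, Proc. Amer. Math. Soc. 149 (2021).

\bibitem{OW} S. O'Rourke and N. Williams, On the local pairing behavior of critical points and roots of random polynomials, Electron. J. Probab. 25 (2020).

\bibitem{St} S. Steinerberger, A nonlocal transport equation describing roots of polynomials under differentiation, Proc. Amer. Math. Soc. 147 (2019).

\bibitem{To} X. Tolsa, Growth estimates for Cauchy integrals of measures and rectifiability, Geom. Funct. Anal. 17 (2007).

\bibitem{Zhu} H. Zhu, Convergence for small-order derivatives of random polynomials with independent roots, arXiv:2609.15984.

\end{thebibliography}

\end{document}
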